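# An Elementary Proof of the Brimkov–Dantchev Lower Bound for the Knapsack Problem with Real Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Boolean Knapsack problem $a^Tx=1$, $x\in\{0,1\}^n$, with positive real coefficients, for deterministic algorithms in the Blum–Shub–Smale model. Brimkov and Dantchev showed that it cannot be solved in time $o(n\log n)\cdot f(1/a_{\min})$, where $a_{\min}$ is the least coefficient and $f$ is any continuous function. We give a short proof from first principles, valid for every function $f$. It replaces Ben-Or's theorem and the Milnor–Thom bound by the minimization of one polynomial and a count of monomials. A further argument gives the same bound, in the same model, for algorithms that need only be correct on equations $a^Tx=b$ with positive integer coefficients.

## 1 Introduction

In the model of Blum, Shub and Smale [3], a machine stores real numbers exactly and pays one unit for each arithmetic operation or comparison. A standard test case for lower bounds in this model is the following problem.

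($\mathrm{KP}_{\mathbf R}$) For positive reals $a_1,\dots,a_n$, determine whether $a^Tx=1$ has a solution $x\in\{0,1\}^n$.

Ben-Or [2] proved that $\mathrm{KP}_{\mathbf R}$ requires $\Omega(n^2)$ steps. Brimkov and Dantchev [5, Theorem 1] obtained a bound that allows the running time to depend on the least coefficient $a_{\min}$. They write it as $\Omega(n\log n)\cdot f(1/a_{\min})$. Its meaning, made explicit in their proof, is that no algorithm runs in time $o(n\log n)\cdot f(1/a_{\min})$ with $f$ continuous.

Their proof counts linear separations of the Boolean vectors of weight two, relates these to connected components of the set of unsolvable instances, and applies Ben-Or's theorem. The shortest alternative known to us starts from Ben-Or's bound for set disjointness: for $u_i,v_j\in(1/3,1/2)$, the instance with coefficients $u_i$ and $1-v_j$ is solvable exactly when some $u_i$ equals some $v_j$. Both routes leave the main work to the bound of Milnor [10] and Thom [13] on the number of components of a real algebraic set. The standard proof of that bound encloses the set in a smooth hypersurface, uses Sard's theorem to obtain nondegenerate critical points, and counts them by Bézout's theorem; see [4, §11.5], and [8] for a recent treatment in a more general setting. Grigoriev *et al.* [6] avoid the Milnor–Thom bound, but for algebraic decision trees, in which the degrees of the tests are restricted.

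In this note we prove the theorem without any of these tools. We choose instances for which the solvable inputs form the walls of a cubical grid. To each rejecting computation path we attach a polynomial of degree 8 that has a local minimum over every cube in which the path is used. A count of monomials then shows that there are few such cubes. From analysis we need only that continuous functions attain minima on compact sets and that the gradient vanishes at an interior minimum.

The ingredients have earlier sources. Encoding a path by equations of low degree is Ben-Or's idea [2], and Lemma 2 below is, up to constants, a special case of what his method gives. Adding high even powers to a polynomial to make its critical set finite is a device of Hanzon and Jibetean [7]. Related deformations are used for sampling algebraic sets in [1], and Meiburg [9, §2.2] applies the device to a sum of squares, as we do, in order to decide feasibility. Dimension counting replaces algebraic geometry also in [11, 12]. Our contribution is the combination: minimizing over each cube separately, with one fixed perturbation, gives the lower bound with no genericity argument and no study of connected components. The extension to integer inputs follows Yao's method of leading terms [14].

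## 2 Model of Computation

Algorithms are deterministic. A *step* is an operation $u+v$, $u-v$, $uv$ or $u/v$, or a comparison $u\le v$. Each operand is an input, a real constant, or the result of an earlier arithmetic step. As usual, an algorithm never divides by zero on an admissible input. *Time* is the number of steps.

For a fixed input size, the outcomes of the comparisons made so far determine the next step, or the decision to accept or reject. The computations therefore form a binary tree. A *path* leads from its root to a decision, and at most $2^T$ paths have $T$ or fewer steps. We allow the tree and its constants to depend arbitrarily on the input size.

## 3 Lower Bound

### 3.1 Real Coefficients

A *critical point* of a polynomial is a point where its gradient vanishes.

**Lemma 1** *If $G$ is a real polynomial of degree at most 6 in $z_1,\dots,z_N$, then $z_1^8+\dots+z_N^8+G$ has at most $7^N$ critical points in $\mathbf R^N$.*

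**Proof.** On the critical set we have $z_i^7=-\frac18\,\partial G/\partial z_i$, and the right side has degree at most 5. Substituting it into a monomial divisible by $z_i^7$ lowers the total degree. Hence every polynomial agrees on the critical set with a linear combination of the $7^N$ monomials whose exponents are all at most 6. By interpolation, the polynomial functions on any $K$ distinct points form a space of dimension $K$. So if there are $K$ distinct critical points, then $K\le 7^N$. □

For positive integers $m$ and $r$, divide the box $[0,m]^r$ into $m^r$ closed unit cubes.

**Lemma 2** *Suppose that an algorithm with inputs $y\in[0,m]^r$ rejects no point that has an integer coordinate, and rejects some point of each unit cube within $T$ steps. Then $m^r\le 2^T7^{r+T}$, that is, $T\ge r\log_{14}(m/7)$.*

**Proof.** Fix a rejecting path with $s\le T$ steps. It suffices to show that at most $7^{r+s}$ cubes contain an input following this path.

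For the $k$th step, with operands $u$ and $v$, introduce a variable $w_k$ and one equation:

| Step | Equation |
|---|---|
| $u\circ v$, where $\circ\in\{+,-,\times\}$ | $w_k-(u\circ v)=0$ |
| $u/v$ | $vw_k-u=0$ |
| comparison with outcome $u\le v$ | $u-v+w_k^2=0$ |
| comparison with outcome $u>v$ | $(u-v)w_k^2-1=0$ |

Here each operand is written as a constant, some $y_j$, or an earlier $w_i$. Let $Q$ be the sum of the squares of the left sides. It is a polynomial of degree at most 6 in $z=(y,w)\in\mathbf R^{r+s}$.

An input $y$ follows the path if and only if $Q(y,w)=0$ for some $w$. Indeed, if $y$ follows the path, the equations can be solved in turn. Conversely, by induction on $k$, the $k$th equation forces the result or outcome of the $k$th step on input $y$. For a division this uses $v\ne0$, which holds because the algorithm performs that division.

Now put
$$h=z_1^8+\dots+z_{r+s}^8,\qquad F=h+\lambda Q\quad(\lambda>0).$$
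Let $C$ be a cube containing an input that follows the path. Then $Q$ has a zero $p$ in the cylinder $C\times\mathbf R^s$. Every point of $\partial C$ has an integer coordinate, so $Q>0$ on the wall $\partial C\times\mathbf R^s$. For all large $\lambda$ it follows that
$$F>h(p)=F(p)\quad\text{on the whole wall}.$$
This is clear where $h>h(p)$. The rest of the wall is compact, so there $Q$ is bounded below by a positive constant.

Since $F\ge h$ tends to infinity with $\|z\|$, it attains a minimum on the cylinder. The minimum is not on the wall, so $F$ has a critical point in the interior of the cylinder.

One large $\lambda$ serves all of the finitely many such cubes $C$, and their cylinders have disjoint interiors. By Lemma 1 there are at most $7^{r+s}$ of them. □

**Theorem 1** *Every algorithm for $\mathrm{KP}_{\mathbf R}$ takes $\Omega(n\log n)$ steps in the worst case on instances with $a_{\min}=1/3$. Consequently, for no function $f$ can $\mathrm{KP}_{\mathbf R}$ be solved in time $o(n\log n)\cdot f(1/a_{\min})$.*

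**Proof.** Let $n\ge3$, $m=\lfloor (n-1)/2\rfloor$ and $r=\lfloor n/2\rfloor$, so that $n=m+1+r$. For $y\in[0,m]^r$ consider the instance
$$a(y)=\frac1{9m}\,\bigl(3m,\ 3m+1,\ \dots,\ 4m,\ \ 6m-y_1,\ \dots,\ 6m-y_r\bigr).\tag{1}$$
Its first $m+1$ entries are *small*, lying in $[3/9,4/9]$, and the others are *large*, lying in $[5/9,6/9]$. The least entry is $1/3$, and it occurs once.

A single entry, or two small entries, sum to less than 1. Two large entries, or any three entries, sum to more than 1. A small and a large entry sum to $1+(i-y_j)/(9m)$, where $i\in\{0,\dots,m\}$. Thus $a(y)$ is solvable exactly when some $y_j$ is an integer.

Suppose that the algorithm takes at most $T$ steps on these instances. Computing $a(y)$ from $y$ takes $2r\le n$ steps, so Lemma 2 gives
$$T+n\ \ge\ r\log_{14}(m/7).$$
Hence $T=\Omega(n\log n)$. On all these instances $f(1/a_{\min})$ is the constant $f(3)$, which proves the second assertion. □

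### 3.2 Integer Coefficients

Brimkov and Dantchev also state their bound for $a^Tx=b$ with positive integer coefficients, on the ground that one may divide by $b$. An algorithm that is correct on integers need not be correct on all reals, so we supply the additional argument. It is not needed for Theorem 1.

**Theorem 2** *In the model of Section 2, every algorithm that decides whether $a^Tx=b$ has a solution $x\in\{0,1\}^n$, for positive integers $a_1,\dots,a_n,b$, takes $\Omega(n\log n)$ steps in the worst case on instances with $b=3a_{\min}$. Consequently, for no function $f$ does it run in time $o(n\log n)\cdot f(b/a_{\min})$.*

**Proof.** Suppose that $T$ steps suffice on these instances. Cut the tree after $T$ steps, accepting at each cut. Store every value as a numerator and a denominator, and test $u/u'\le v/v'$ by $(uv'-vu')u'v'\le0$. This gives a finite tree $A$ of depth $O(T)$ that has no divisions and is still correct on these instances.

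With $m$, $r$ and $a(y)$ as in (1), apply $A$ to $I(t,y)=(t\,a(y),\,t)$, the last entry being $b$. For rational $y\in[0,m]^r$, this is an integer instance with $b=3a_{\min}$ whenever $t$ is a positive common denominator of the entries of $a(y)$.

Each test in $A$ has the form $g(t,y)\le0$ for a polynomial $g$. Tests with $g\equiv0$ have a fixed outcome, and we disregard them. For each of the finitely many others write
$$g(t,y)=\ell_g(y)\,t^{d_g}+\text{lower powers of }t,\qquad \ell_g\not\equiv0.$$
In the interior of each unit cube choose a rational point $p$ at which no $\ell_g$ vanishes. Fix $t$ so that all the $I(t,p)$ are integer instances, and so large that for every $g$
$$|g(t,y)-\ell_g(y)t^{d_g}|\ <\ t^{d_g-1/2}\ <\ |g(t,p)|\tag{2}$$
for all $y\in[0,m]^r$ and all chosen points $p$.

Let $B$ be the algorithm that, given $y$, runs $A$ on $I(t,y)$ but accepts as soon as it meets a test with $|g(t,y)|\le t^{d_g-1/2}$. These thresholds are constants, so $B$ takes $O(T+n)$ steps. It rejects every chosen $p$, by the second inequality in (2) and the correctness of $A$.

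Suppose that $B$ rejects a point $y$ with an integer coordinate $y_j$. By the first inequality in (2), for each test on its path $\ell_g(y)$ is nonzero and has the sign of $g(t,y)$. These $\ell_g$ keep their signs at a nearby rational point $y'\in[0,m]^r$ with $y'_j=y_j$. For a large common denominator $t'$ of $a(y')$, the solvable integer instance $I(t',y')$ then follows the same rejecting path of $A$, a contradiction.

So Lemma 2 applies to $B$, and $T=\Omega(n\log n)$. □

## 4 Concluding Remarks

The value $1/3$ in Theorem 1 can be replaced by any $\alpha\in(0,1/2)$, with an implied constant independent of $\alpha$. Write $n=m+r+2$ with $|m-r|\le1$, and choose $\delta>0$ with $\delta(m+1)<\min\{\alpha/2,\ 1/2-\alpha\}$. In place of (1), use the coefficients
$$\alpha,\qquad \tfrac12-\delta(i+1)\quad(0\le i\le m),\qquad \tfrac12+\delta(y_j+1)\quad(1\le j\le r).$$
The least of them is $\alpha$, its sum with any other is less than 1, and any three sum to more than 1. Again the instance is solvable exactly when some $y_j$ is an integer, and Lemma 2 applies.

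This range of $\alpha$ is best possible. If $a_{\min}\ge1/2$, it suffices to look for one coefficient equal to 1 or two equal to $1/2$, which takes $O(n)$ steps.
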